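# On distribution-free learning versus refutation of sparse random formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that if Boolean formulas are pac-learnable in polynomial time, then polynomial-size circuits can refute random 3-CNF formulas with a linear number of clauses. Hence Feige's hypothesis, taken against circuits, implies that formulas and finite automata are not learnable. We further show that if DNF formulas are pac-learnable in polynomial time, then polynomial-size circuits can refute random $k$-CNF formulas with $n^{1+\epsilon}$ clauses, for all $k$ and $\epsilon>0$. Both results concern distribution-free learning from random examples with arbitrary hypotheses. They follow from an expansion theorem for local generators whose security is measured by worst-case advantage.

## 1 Introduction

Representation independent lower bounds in Valiant's pac-learning model [24] are usually derived from cryptographic assumptions [13, 16], and there are obstacles to deriving them from $\mathcal{NP}$-hardness [4]. Köbler and Lindner [17] showed that a weak form of pseudorandomness is enough. Circuits are hard to learn with membership queries on the uniform distribution exactly if there is a function generator that no test distinguishes from random on *every* seed. They asked whether generators with this kind of security can be expanded, as ordinary generators can [13]. The difficulty is that the good seeds may be rare and hard to find, so the output of the generator cannot serve as a new seed. The same difficulty arises for Rudich's demi-bits [21], for which Tzameret and Zhang obtained a sublinear stretch [22].

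The best known assumption of this weak type is Feige's hypothesis [9]. It says that random 3-CNF formulas with $n$ variables and $\Delta n$ clauses cannot be refuted efficiently, however large the constant $\Delta$ is. A refuter must accept every satisfiable formula, so the hypothesis offers no way to sample hard satisfiable ones. The known polynomial-time refuters for $k$-CNF formulas need about $n^{k/2}$ clauses [2, 1].

Refutation has been used for lower bounds in learning before. Since the learner may ask for any polynomial number of examples, the required expansion had to be part of the assumption. From 3-CNF formulas with $n^{1+\epsilon}$ clauses, Daniely, Linial and Shalev-Shwartz obtained a polynomial gap in sample size [5]. For superpolynomial bounds they introduced a strong generalization of Feige's hypothesis [6], which turned out to be false [2]. Daniely and Shalev-Shwartz [7] proved that DNF formulas are hard to learn if for *every* $C$ there is a $k$ such that random $k$-CNF formulas with $n^C$ clauses are hard to refute. Daniely and Vardi [8] used local pseudorandom generators of polynomial stretch, which can be expanded by composition (cf. [3]). Vadhan [23] showed that learning is equivalent to a form of refutation, again with an arbitrary polynomial number of constraints.

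Here we show that the expansion need not be assumed. Our main results are the following.

1. If Boolean formulas are learnable in polynomial time, then polynomial-size circuits refute random 3-CNF formulas with $O(n)$ clauses. To our knowledge, this is the first superpolynomial, representation independent lower bound for learning that is based on Feige's hypothesis at constant density.
2. If DNF formulas are learnable in polynomial time, then for all $k$ and $\epsilon>0$, polynomial-size circuits refute random $k$-CNF formulas with $n^{1+\epsilon}$ clauses. So it suffices, for example, that random 3-CNF formulas with $n^{1.01}$ clauses are hard for circuits. The assumptions of [7] and [8], taken against circuits, each imply the one needed here.

The refuters even work in the semirandom model [10], where only the signs of the literals are random. As an application we get a dichotomy for strong refutation by circuits in this model: either $n^{1+\epsilon}$ clauses suffice for all $k$ and $\epsilon$, or no fixed polynomial suffices for all $k$.

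The proof arranges many hard satisfiable formulas in a tree, as in [13]. We do not try to *generate* the assignment of a child from that of its parent. Instead we *encrypt* it with the clauses of the parent, and put the relevant part of the ciphertext into the example. The target concept then only has to contain the assignment at the root. The encryption of one bit by re-randomizing clauses, and the translation into DNF formulas, are adapted from [7]. Decryption errors are kept from accumulating in the manner of von Neumann [19].

Our results have two limitations. The refuters are non-uniform, because they use other formulas and their assignments as advice. Also, the hard example distributions need not be p-samplable. In particular, we do not settle the question of [17] in its original form.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a string $u$ and a tuple $T$ of positions, $u|_T$ is the string of bits of $u$ at these positions. All asymptotic statements refer to sufficiently large $n$.

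We use Hoeffding's inequality [14]. The mean of $\rho$ random variables in $[0,1]$, independent or sampled without replacement, deviates from its expectation by at least $\alpha$ in a given direction with probability at most $e^{-2\alpha^2\rho}$.

A *test* is a circuit with an additional random input, drawn from an arbitrary fixed distribution. The acceptance probability of a test with $\lambda$ ordinary input bits can be approximated within $\delta$ on *all* inputs by a deterministic circuit that runs the test on $O(\lambda/\delta^2)$ hardwired random inputs. This follows from Hoeffding's inequality and a union bound.

The next lemma is a reverse hypercontractive inequality (cf. [18]). We include a proof of the case that we need.

**Lemma 1.** *Let $Y$ be uniform on $\Omega^n$, where $\Omega$ is finite. Obtain $\tilde Y$ by independently keeping each coordinate with probability $1/2$ and resampling it otherwise. Then for all $f,g:\Omega^n\to[0,\infty)$,*
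$$\mathsf E\big(f(Y)g(\tilde Y)\big)\ \ge\ \big(\mathsf E\sqrt{f(Y)}\big)^2\big(\mathsf E\sqrt{g(Y)}\big)^2 .$$

*Proof.* Let $n=1$, $a=\sqrt f$ and $b=\sqrt g$. We may assume $\mathsf Ea=\mathsf Eb=1$. Let $s_a,s_b$ be the standard deviations of $a,b$. The left side is the mean of $\mathsf E(a^2b^2)$ and $\mathsf E(a^2)\mathsf E(b^2)$. It is at least 1, because
$$\mathsf E(a^2b^2)\ge 2\,\mathsf E(ab)-1\ge 1-2s_as_b,\qquad \mathsf E(a^2)\mathsf E(b^2)=(1+s_a^2)(1+s_b^2)\ge 1+2s_as_b .$$
For $n>1$, condition on $(Y_1,\tilde Y_1)$. By induction the left side is at least $\mathsf E\big(a(Y_1)^2b(\tilde Y_1)^2\big)$, where $a(\omega)=\mathsf E\sqrt{f(\omega,\cdot)}$ and $b(\omega)=\mathsf E\sqrt{g(\omega,\cdot)}$. Now apply the case $n=1$. □

### 2.1 Predictability

A *prediction algorithm* receives integers $s$ and $\ell$. It may request examples drawn from an unknown distribution on $\{0,1\}^\ell$ and classified by an unknown concept whose name has length at most $s$. It then receives one more string from the same distribution and guesses its classification. There are no membership queries.

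**Definition 1.** A class of concepts is *weakly predictable* if there are a polynomial $p$ and a prediction algorithm that runs in time $p(s,\ell)$ and, for all concepts in the class and all distributions, is correct with probability at least $1/2+1/p(s,\ell)$.

A class that is pac-learnable in polynomial time, with any polynomially evaluable hypotheses, is weakly predictable. Our proofs also apply to non-uniform prediction algorithms.

### 2.2 Refutation

A *$k$-CNF formula of density $\Delta$* has $n$ variables and $m=\Delta n$ clauses, where $\Delta$ is an integer. We write it as $F=(S,y)$, with *scopes* $S_1,\dots,S_m\in[n]^k$ and *signs* $y_1,\dots,y_m\in\{0,1\}^k$. An assignment $x$ violates clause $i$ if $x|_{S_i}=y_i$. The *defect* of $F$ is the least fraction of clauses violated by an assignment. In a *random* formula, $S$ and $y$ are uniform. Its defect is close to $2^{-k}$ when $\Delta$ is large.

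**Definition 2.** Let $0\le\theta<2^{-k}$. The $k$-CNF formulas of density $\Delta(n)$ are *$\theta$-refutable* if there are polynomial-size circuits that

1. accept every formula of defect at most $\theta$, and
2. for every $S$, accept $(S,y)$ for at most a $1/n$ fraction of all $y$.

The case $\theta=0$ is ordinary refutation. Such circuits reject almost all random formulas, so they bear on the following hypotheses.

**Hypothesis A.** For some $\theta<1/8$ and arbitrarily large constants $\Delta$, no polynomial-size circuits accept all 3-CNF formulas of density $\Delta$ and defect at most $\theta$ while rejecting at least half of the random ones.

**Hypothesis B.** For some $k$ and some $0<\epsilon\le1$, no polynomial-size circuits accept all satisfiable $k$-CNF formulas of density $\lceil n^\epsilon\rceil$ while rejecting at least half of the random ones.

Feige [9] states two hypotheses, one for satisfiable and one for almost satisfiable formulas. Either of them, taken against circuits, implies Hypothesis A.

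## 3 Expanding weak local generators

Let $P:\{0,1\}^K\to\{0,1\}$ be a predicate, and let $E=(E_1,\dots,E_N)$ be a list of tuples in $[L]^K$. As in [12], they define the generator
$$G_{P,E}:\{0,1\}^L\to\{0,1\}^N,\qquad G_{P,E}(u)=P(u|_{E_1})\cdots P(u|_{E_N}).$$
Following [17], we measure the advantage of a test on the worst seed. We also take the worst list $E$.

**Definition 3.** A test $D$ *breaks* $(P,L,N)$ with *advantage* $\gamma$ and *tolerance* $\eta$ if there is a number $p$ such that for all $E$,

1. $\Pr(D(E,\beta)=1)\le p$ for uniform $\beta\in\{0,1\}^N$, and
2. $\Pr(D(E,\beta)=1)\ge p+\gamma$ for every $\beta$ within Hamming distance $\eta N$ of the range of $G_{P,E}$.

Throughout this section we fix $k$ and $0\le\theta<2^{-k}$. Put
$$\alpha=\frac{2^{-k}-\theta}{16},\qquad \tau=\begin{cases}0&\text{if }\theta=0,\\ (\theta+2^{-k})/4&\text{if }\theta>0,\end{cases}$$
and fix an integer $r$ with $(2k+3)e^{-2\alpha^2r}\le\alpha/2$. For formulas with $n$ variables and density $\Delta$, put
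$$L=(2k+3)n,\qquad B=\Big\lfloor\frac{\Delta}{r(2k+3)}\Big\rfloor .$$

The gate $\Gamma_\rho$ has $\rho$ groups of $k+1$ inputs. It outputs 1 if more than $\tau\rho$ groups consist of ones only. For $\theta=0$ it is thus an OR of ANDs. Let $P_{d,q}$ be the predicate computed by the complete tree with top gate $\Gamma_q$ and $d$ further layers of gates $\Gamma_r$, with distinct variables at the leaves. Its arity is
$$K=q(k+1)\big(r(k+1)\big)^d .$$

**Theorem 1.** *Let $\Delta,d,q,\eta,\gamma$ be functions of $n$, and let $N=B^d$. Assume that $B\ge2$, that $q\le n$, that $\Delta,N,K$ and $1/\gamma$ are polynomially bounded, and that*
$$e^{-2\alpha^2q}\le\frac\gamma4\max\{\eta,1/N\}.\tag{1}$$
*If polynomial-size tests break $(P_{d,q},L,N)$ with advantage $\gamma$ and tolerance $\eta$, then $k$-CNF formulas of density $\Delta$ are $\theta$-refutable.*

Note that the seed length $L$ does not depend on $d$. Each layer multiplies the output length by $B$, and multiplies the arity by a constant that does not depend on $\Delta$. The rest of this section proves the theorem.

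### 3.1 Encryption with a formula

Divide the clauses into $n$ *blocks* of $\Delta$ consecutive clauses.

**Definition 4.** A *witness* for $F$ is an assignment $x$ together with a set $J$ of at least $(1/2-\alpha)n$ blocks, such that $x$ violates at most $(\theta/2+\alpha)m$ of the clauses in these blocks. If $\theta=0$, we require that it violates none of them. A formula is *admissible* if it has a witness.

We represent a witness by $L$ bits, each of which matters for few clauses. By a fixed rule depending only on $S$, cut the occurrences of each variable into *batches* of size $\Delta$, with at most one smaller batch per variable. There are at most $km/\Delta+n=(k+1)n$ batches. Introduce two *wires* $(b,0)$ and $(b,1)$ for each batch $b$, and one wire for each block. After adding unused wires, we identify the set of wires with $[L]$.

The *key* $\kappa\in\{0,1\}^L$ of a witness $(x,J)$ is 1 on the wires of the blocks in $J$, and on those wires $(b,c)$ for which $x$ gives the variable of $b$ the value $c$. It is 0 elsewhere.

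For $i\in[m]$ and $\sigma\in\{0,1\}^k$, let $W(i,\sigma)$ be the tuple consisting of the wire of the block of $i$ and the wires $(b_1,\sigma_1),\dots,(b_k,\sigma_k)$. Here $b_1,\dots,b_k$ are the batches of the $k$ occurrences in $S_i$. We say that $(i,\sigma)$ *fires* on $u\in\{0,1\}^L$ if $u$ is 1 on all of $W(i,\sigma)$. The following facts are immediate.

- **(W1)** $(i,\sigma)$ fires on the key of $(x,J)$ if and only if the block of $i$ is in $J$ and $\sigma=x|_{S_i}$.
- **(W2)** Each wire occurs in the tuples $W(i,\cdot)$ for at most $\Delta$ indices $i$.

Let $\mu\in\{0,1\}^h$ be a message and let $h\rho\le m$. To *encrypt $\mu$ with $F=(S,y)$ and fan-in $\rho$*, choose a uniform injection $\pi:[h]\times[\rho]\to[m]$ and uniform signs $y'_1,\dots,y'_m$. The ciphertext is an $h\times\rho$ array. Its entry in row $j$ and column $c$, where $i=\pi(j,c)$, is
$$W(i,y_i)\ \text{ if }\mu_j=0,\qquad W(i,y'_i)\ \text{ if }\mu_j=1 .$$
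Encryption does not need a witness. To *decrypt* bit $j$ with a string $u\in\{0,1\}^L$, apply $\Gamma_\rho$ to the values of $u$ on the wires listed in row $j$.

We call $u$ *good for* $\kappa$ if the two strings differ in at most $\alpha n$ positions and, in case $\theta=0$, also $u\le\kappa$ coordinatewise.

**Lemma 2.**

1. *For fixed $S$ and uniform $y$, the distribution of the ciphertext does not depend on $\mu$.*
2. *Let $u$ be good for a key of $F$. Then each bit is decrypted wrongly by $u$ with probability at most $e^{-2\alpha^2\rho}+2^{-\Omega(n)}$.*
3. *If in addition $\rho=r$, and $L$ specified positions of $\mu$ hold a string $\kappa'$, then their decryption is good for $\kappa'$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Since $\pi$ is injective, in part 1 the signs used in the array are independent and uniform for every $\mu$ and $\pi$.

For part 2, let $\kappa$ be the key. By (W2), for all but $\alpha m$ indices $i$, the same pairs $(i,\sigma)$ fire on $u$ and on $\kappa$. Let $f_0$ be the fraction of indices $i$ for which $(i,y_i)$ fires on $u$. Define $f_1$ in the same way with $y'$ in place of $y$.

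If $\theta>0$, then (W1) gives $f_0\le\theta/2+2\alpha=\tau-2\alpha$. If $\theta=0$, then (W1) and $u\le\kappa$ give $f_0=0$. Again by (W1),
$$\mathsf E f_1\ge(1/2-\alpha)2^{-k}-\alpha\ge2^{-k}/2-2\alpha\ge\tau+2\alpha .$$
Hence $f_1\ge\tau+\alpha$, except with probability $e^{-2\alpha^2m}$ over $y'$. Fix such a $y'$.

The indices in row $j$ are a sample of size $\rho$ without replacement. They come from a population in which the fraction that fires is $f_{\mu_j}$. By Hoeffding's inequality, bit $j$ is decrypted wrongly with probability at most $e^{-2\alpha^2\rho}$. This proves part 2. Moreover, if $\theta=0$, a 0 is never decrypted as a 1.

For part 3 it remains to bound the number $Z$ of errors in the $L$ specified rows. By the choice of $r$, we have $\mathsf EZ\le\alpha n/2$. Reveal the $rL$ values of $\pi$ in these rows one at a time. For two possible next values, exchanging them gives a bijection between the corresponding completions of $\pi$, and this bijection alters at most two rows. So the conditional expectation of $Z$ changes by at most 2 in each step. Azuma's inequality yields
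$$\Pr(Z>\alpha n)\le\exp\Big(-\frac{(\alpha n/2)^2}{8rL}\Big)=2^{-\Omega(n)}.\qquad\square$$

### 3.2 A tree of formulas

We first construct a refuter that succeeds with inverse polynomial probability. Its advice consists of other instances of the same problem, a device familiar from [11].

**Lemma 3.** *Under the assumptions of Theorem 1, let $\delta=\gamma/(4N)$. For every distribution $\mathcal S$ on lists of scopes, there is a circuit that accepts all admissible formulas and rejects $(S,y)$ with probability at least $\delta/2$, where $S$ is drawn from $\mathcal S$ and $y$ is uniform. Its size is bounded by a polynomial that does not depend on $\mathcal S$.*

*Proof.* Let $D$ and $p$ be as in Definition 3, and write $P=P_{d,q}$. Take the complete $B$-ary tree of depth $d$. It has $N$ leaves and $M\le2N$ nodes. Number the nodes $1,\dots,M$ so that parents precede their children.

Suppose that each node $v$ is given an admissible formula $F_v$ with a key $\kappa_v$. Consider the following experiment, in which all encryptions use independent randomness.

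1. Choose a uniform bit $\beta_w$ for every leaf $w$, and encrypt it with $F_w$ and fan-in $q$.
2. At every inner node $v$, encrypt the concatenated keys of its $B$ children with $F_v$ and fan-in $r$. This is possible since $BLr\le m$.
3. For every leaf $w$, form a tuple $E_w\in[L]^K$ as follows. Start with the $q(k+1)$ wires in the ciphertext of $w$. Replace each wire $j$ of the current node $v$ by the $r(k+1)$ wires in the row of the parent's ciphertext that is reserved for bit $j$ of $\kappa_v$. Move to the parent, and repeat until the root is reached.
4. Accept if $D(E,\beta)=1$.

The list $E$ is computed from the ciphertexts alone.

We first bound the acceptance probability from below. Put $u_1=\kappa_1$ at the root. For a child $v'$ of $v$, let $u_{v'}$ be the decryption of $\kappa_{v'}$ with $u_v$. By the construction of $E_w$, the value $P(\kappa_1|_{E_w})$ is the decryption of $\beta_w$ with $u_w$.

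The string $u_v$ depends only on the ciphertexts of the proper ancestors of $v$. We may therefore apply Lemma 2(3) along the path to $w$, and then Lemma 2(2) at $w$. Since $d=O(\log n)$, this gives
$$\Pr\big(P(\kappa_1|_{E_w})\ne\beta_w\big)\le e^{-2\alpha^2q}+2^{-\Omega(n)} .$$
If more than $\eta N$ leaves are wrong, then their fraction is at least $\max\{\eta,1/N\}$. By (1) and Markov's inequality, this has probability at most $\gamma/4+N2^{-\Omega(n)}\le\gamma/2$. So for every choice of the pairs $(F_v,\kappa_v)$, the experiment accepts with probability at least $p+\gamma/2$.

Next we define hybrids. A node is *blank* if its ciphertext is an encryption of the all-zero message with a fresh formula $(S,y)$, where $S$ is drawn from $\mathcal S$ and $y$ is uniform. In hybrid $z$, the nodes $1,\dots,z$ are blank and the other nodes behave as before. Let $p_z$ be the *minimum* acceptance probability of hybrid $z$, taken over all choices of $(F_v,\kappa_v)$ for $v>z$.

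We have shown that $p_0\ge p+\gamma/2$. In hybrid $M$ the list $E$ is independent of $\beta$, so $p_M\le p$. Hence there is a $z$ with
$$p_{z-1}-p_z\ge\frac{\gamma}{2M}\ge\delta .$$
Fix this $z$, and fix pairs $(F_v,\kappa_v)$ for $v>z$ that attain $p_z$.

Consider the following test on an input formula $F$. It runs the experiment with the nodes before $z$ blank and with the fixed pairs at the nodes after $z$. At node $z$ it encrypts the proper message with $F$. This message is available, since it is either $\beta_z$ or consists of fixed keys. No key of $F$ is needed, since $z$ is the root or has a blank parent. The blank ciphertexts are part of the random input, so the test has polynomial size. Let $a(F)$ be its acceptance probability.

If $F$ is admissible, the test runs an instance of hybrid $z-1$. Thus $a(F)\ge p_{z-1}$. If $F=(S,y)$ with $S$ drawn from $\mathcal S$ and $y$ uniform, then by Lemma 2(1) node $z$ is distributed like a blank node, whatever its message is. Thus $\mathsf E\,a(F)=p_z$.

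Let a deterministic circuit compute an estimate $\hat a(F)\ge0$ within $\delta/4$ of $a(F)$, and let it accept if $\hat a(F)\ge p^*$, where $p^*=p_{z-1}-\delta/4$. It accepts all admissible formulas. For the random formula we have $\mathsf E\,\hat a(F)\le p^*-\delta/2$. As $0<p^*\le1$, Markov's inequality bounds the acceptance probability by $1-\delta/2$. □

*Proof of Theorem 1.* We first remove the dependence on $\mathcal S$. Say that a circuit *covers* $S$ if it rejects $(S,y)$ for at least a $\delta/4$ fraction of all $y$. Apply Lemma 3 to the uniform distribution on the lists that are not yet covered. By averaging, the resulting circuit covers at least a $\delta/4$ fraction of them. There are $n^{km}$ lists, so none is left after $O(km\log n/\delta)$ repetitions. The conjunction $R$ of the circuits obtained has polynomial size, accepts all admissible formulas, and covers every $S$.

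Now we raise the rejection probability. Given $F=(S,y)$, obtain $\tilde y$ by keeping the signs of each block with probability $1/2$ and resampling them otherwise. Let $b(F)$ be the probability that $R$ rejects $(S,\tilde y)$.

Suppose that $x$ violates at most $\theta m$ clauses of $F$, and let $J$ be the set of kept blocks. By Hoeffding's inequality applied to the $n$ blocks, $(x,J)$ is a witness for $(S,\tilde y)$ except with probability $2e^{-2\alpha^2n}$. Hence $b(F)=2^{-\Omega(n)}$.

On the other hand, fix any $S$ and put $\zeta=(\delta/4)^2/n$. Let $\nu$ be the fraction of all $y$ with $b(S,y)<\zeta$. Apply Lemma 1, with the blocks as coordinates, to the indicator of these $y$ and the indicator of the signs that $R$ rejects. We obtain
$$\nu\zeta\ge\nu^2(\delta/4)^2,$$
and so $\nu\le1/n$.

The required circuit estimates $b(F)$ within $\zeta/4$ and rejects if the estimate is at least $\zeta/2$. □

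## 4 Refutation versus predictability

We now turn a prediction algorithm into a test, using the encoding of [7]. For $u\in\{0,1\}^L$, define a concept on $K\times L$ Boolean matrices $X$ by
$$c_u(X)=P\Big(\bigwedge_{j:\,u_j=0}X_{1,j},\ \dots,\ \bigwedge_{j:\,u_j=0}X_{K,j}\Big).$$
For $T\in[L]^K$, let $X(T)$ be the matrix whose $i$-th row has a single zero, in column $T_i$. Then $c_u(X(T))=P(u|_T)$.

**Lemma 4.** *Suppose that an algorithm predicts all concepts $c_u$, on all distributions, in time $t$ and with success probability at least $1/2+1/t$. If $N\ge t^2$, then a test of size polynomial in $t,K,L,N$ breaks $(P,L,N)$ with advantage $1/(2t)$ and tolerance $0$.*

*Proof.* On input $(E,\beta)$, simulate the algorithm for at most $t$ steps. Answer each request for an example with $(X(E_w),\beta_w)$, for a fresh uniform $w\in[N]$. Present $X(E_{w^*})$ for prediction, where $w^*$ is again uniform. Accept if the guess is $\beta_{w^*}$.

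If $\beta=G_{P,E}(u)$, this is a correct run with target $c_u$, and the test accepts with probability at least $1/2+1/t$. Now let $\beta$ be uniform. The index $w^*$ has occurred before with probability at most $t/N\le1/t$. Otherwise $\beta_{w^*}$ is independent of the guess. So the test accepts with probability at most $1/2+1/(2t)$. □

The next two proofs use the same parameters. Given a weak prediction algorithm, choose an integer $c\ge1$ such that for $s,\ell\le n^3$ it runs in time $t=n^c$ and succeeds with probability at least $1/2+1/t$. Given a density $\Delta\le n$ with $B\ge2$, let $d$ be the least integer with $N=B^d\ge t^2$. Then $N\le n^{2c+1}$. Put
$$q=\Big\lceil\frac{\ln(8tN)}{2\alpha^2}\Big\rceil=O(\log n),$$
so that (1) holds with $\gamma=1/(2t)$ and $\eta=0$. By Lemma 4 and Theorem 1, formulas of density $\Delta$ are $\theta$-refutable as soon as the following holds for $P=P_{d,q}$.

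**(∗)** Every $c_u$ belongs to the predictable class and has a name of length at most $n^3$, and $KL\le n^3$.

It is important that $c$ is fixed before $\Delta$ is chosen.

**Theorem 2.** *If monotone Boolean formulas are weakly predictable, then for every $k$, every $\theta<2^{-k}$ and every sufficiently large constant $\Delta$, $k$-CNF formulas of density $\Delta$ are $\theta$-refutable.*

*Proof.* Let $a\ge r(k+1)$ be a constant such that $\Gamma_r$ has a monotone formula with at most $a$ leaves. Let $\Delta$ be any constant with $B\ge a^{2c}$. By the minimality of $d$,
$$a^{d-1}\le\big(B^{d-1}\big)^{1/(2c)}<(t^2)^{1/(2c)}=n .$$
Threshold functions have monotone formulas of polynomial size [25], so $\Gamma_q$ has one of size $\log^{O(1)}n$. Hence both $K$ and the monotone formula size of $P_{d,q}$ are at most $n\log^{O(1)}n$. Substituting conjunctions of at most $L$ variables gives a monotone formula for $c_u$ of size $n^2\log^{O(1)}n$. This proves (∗). □

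**Theorem 3.** *Let $f(\ell)=\omega(\log\ell)$. If monotone DNF formulas with $\ell$ variables and at most $f(\ell)$ terms are weakly predictable, then for every $k$ and every $0<\epsilon\le1$, $k$-CNF formulas of density $\lceil n^\epsilon\rceil$ are $0$-refutable.*

*Proof.* Here $B=\Omega(n^\epsilon)$, so $d$ is bounded by a constant. Since $\theta=0$, the predicate $P_{d,q}$ is an OR of $q$ monotone functions, each with a bounded number of arguments. It therefore has a monotone DNF with $O(\log n)$ terms. Substituting conjunctions for the variables does not increase the number of terms.

Thus $c_u$ is a monotone DNF with $O(\log n)$ terms over $\ell=KL$ variables, where $n\le\ell=O(n\log n)$. For large $n$ the number of terms is at most $f(\ell)$, and (∗) follows. □

The prediction of Boolean formulas reduces to the prediction of deterministic finite automata [20]. So Theorem 2 has the following consequence.

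**Corollary 1.** *Under Hypothesis A, neither Boolean formulas nor deterministic finite automata are weakly predictable.*

The complement of a DNF is an intersection of halfspaces, one for each term. Furthermore, a polynomial-time agnostic learner for conjunctions yields a polynomial-time pac-learner for DNF formulas [15], and conjunctions are halfspaces. So Theorem 3 gives the next corollary.

**Corollary 2.** *Under Hypothesis B, for every $f(\ell)=\omega(\log\ell)$, neither DNF formulas with $f(\ell)$ terms nor intersections of $f(\ell)$ halfspaces are weakly predictable. Moreover, neither conjunctions nor halfspaces are agnostically learnable in polynomial time in the distribution-free model.*

Finally we apply Theorem 1 to a test that comes from a refuter. This shows that the hardness of refutation can be moved from low to high density.

**Theorem 4.** *The following are equivalent.*

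1. *There is an integer $C\ge1$ such that for all $k$ and all $\theta<2^{-k}$, $k$-CNF formulas of density $n^C$ are $\theta$-refutable.*
2. *For all $k$, all $\theta<2^{-k}$ and all $0<\epsilon\le1$, $k$-CNF formulas of density $\lceil n^\epsilon\rceil$ are $\theta$-refutable.*

*Proof.* The second statement implies the first with $C=1$. For the converse, fix $k,\theta$ and $\epsilon$, and let $\Delta=\lceil n^\epsilon\rceil$. Put $\eta=1/8$, $\gamma=1/4$ and $d=\lceil(C+2)/\epsilon\rceil$, and choose a constant $q$ satisfying (1). Then $P=P_{d,q}$ has constant arity $K$, and $N\ge(L+1)^{C+1}$. Define the balanced predicate $P'(\sigma_0\sigma)=\sigma_0\oplus P(\sigma)$ on $K+1$ bits.

On input $(E,\beta)$, the test builds a $(K+1)$-CNF formula with $L+1$ variables. It chooses $(L+1)^{C+1}$ distinct indices $w\in[N]$ at random. For each of them it takes a clause with scope $(L+1,E_w)$, whose signs are uniform among the $2^K$ strings on which $P'$ differs from $\beta_w$. It then runs the refuter that the first statement provides for arity $K+1$ and defect $\theta'=2^{-K-2}$.

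If $\beta$ is uniform, then so are the signs, and the test accepts with probability at most $1/(L+1)\le1/4$.

Now let $\beta$ be within distance $N/8$ of $G_{P,E}(u)$. The assignment $u0$ can violate the clause of $w$ only if $\beta_w\ne P(u|_{E_w})$, and then it does so with probability $2^{-K}$. The expected fraction of violated clauses is therefore at most $\theta'/2$. By Markov's inequality, the test accepts with probability at least $1/2$.

So the test breaks $(P,L,N)$ with advantage $1/4$ and tolerance $1/8$, and Theorem 1 applies. □

We close by comparing assumptions. Theorem 3 only needs that for some $k$ and $\epsilon$, $k$-CNF formulas of density $\lceil n^\epsilon\rceil$ are not $0$-refutable. The assumption of [7], taken against circuits, implies this directly. So does the existence of a pseudorandom generator of constant locality and polynomial stretch that is secure against circuits, the kind of generator used in [8]. Indeed, the clause construction in the last proof maps every output of such a generator to a satisfiable formula, and maps a uniform string to a formula with uniform signs.
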